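# Tracking Limits of Wasserstein Probability Flows under Every Fixed Metric

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately the Wasserstein Probability Flow method of Anderson and Keehan can estimate the current distribution on $[0,1]^m$. The observations are independent, and their distribution moves by at most $\delta$ in total variation in each period. The user may choose any shift penalty and any pseudometric, knowing $\delta$ but not the data or the horizon. We prove that for every such choice the long-run worst-case Wasserstein error is at least of order $\delta^{1/(m+3)}$. This is polynomially worse than a rolling window in every dimension. For $m\ge2$ the bound is sharp up to logarithmic factors, and it is attained by a pseudometric that only records whether two points share a histogram cell. For lower-semicontinuous metrics, which include all norms, the worst-case error does not tend to zero at all.

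## 1 Introduction

When data come from a drifting distribution, an estimate of the current distribution needs enough observations to resolve its shape, and few enough to keep up with it. A rolling window strikes this balance by fixing the weights in advance. The Wasserstein Probability Flow (WPF) method of Anderson and Keehan [1] lets the data choose them. It maximizes log-likelihood less a penalty on the Wasserstein distances between successive distributions, which amounts to solving a network-flow problem.

The metric inside the penalty is left to the user. Experiments in [1] show that this choice matters, and that some choices outperform windowing and exponential smoothing. No error bounds are given there. In this paper we ask how good the method can be made by the best choice of metric and penalty.

Our drift model goes back to Bartlett [2]. Mazzetto and Upfal [8] show that under this model the minimax total-variation error for a distribution on $K$ points has order $(K\delta)^{1/3}$. Keehan, Anderson and Wiesemann [7] give Wasserstein guarantees for weighted empirical distributions whose weights do not depend on the data. Neither paper covers the WPF weights.

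The closest earlier result is [1, Proposition 4], which bounds the mass of a component of the optimal flow and shows that isolated observations receive extra weight. We turn this tendency into a bias that is too large for any choice of metric to escape. With two sample points WPF is a fused lasso, and our arguments about sums over intervals are in the style of the element-wise analysis of Zhang and Chatterjee [10].

Our contributions are as follows. Each concerns the worst-case error of the terminal estimate over long horizons, with the metric and penalty fixed in advance.

1. For every pseudometric and penalty, the error is at least $c\,\delta^{1/(m+3)}$ (Theorem 1). Windowing achieves $\delta^{1/(m+1)}$ for $m\ge3$, and $\delta^{1/3}$ up to a logarithm for $m\le2$.
2. If the metric is lower semicontinuous on the cube, as assumed in [1], the error is at least a positive constant (also Theorem 1).
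3. For $m\ge2$, a histogram pseudometric attains $\delta^{1/(m+3)}$ up to logarithmic factors (Theorem 2). For $m=1$ our bounds do not meet: the exponents are $1/4$ and $2/9$.

The lower bound comes from three competing requirements. Absorb the penalty into the metric, and let $\Lambda$ be the resulting diameter. An error of $\varepsilon$ needs about $\varepsilon^{-m}$ atoms. We show that so many atoms can be carried with bias $\varepsilon$ only if $\Lambda$ is at least of order $\varepsilon^{-(m+1)}$. But the estimate then lags behind the drift by about $\sqrt{\Lambda\delta}$.

Section 2 sets out the model. Section 3 deals with resolution and lag, and Section 4 deals with bias and proves the lower bound. Section 5 gives the upper bound, and Section 6 discusses what remains open.

## 2 Model

Let $\Xi=[0,1]^m$ carry the maximum norm $|\cdot|$. We measure error by the first-order Wasserstein distance $W$ for this norm. The observations $\xi_t\sim\mathbb P_t$, $t\in[T]$, are independent, and for some $\delta\in(0,1]$,
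$$\sup_A|\mathbb P_{t+1}(A)-\mathbb P_t(A)|\le\delta .$$
This implies $W(\mathbb P_t,\mathbb P_{t+1})\le\delta$, so our lower bounds also hold under Wasserstein drift. The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line.

We absorb the shift penalty into the metric. Thus the method is specified by one finite-valued pseudometric $d$ on $\Xi$. We put $\Lambda=\sup_{x,y}d(x,y)$, and call a set *$r$-separated* if its points are at mutual $d$-distance at least $r$.

We use the path formulation of [1, Section 4.1]. A *path* $\mathcal P$ is a nonempty subset of $[T]$, and $D(\mathcal P)$ is the sum of the $d$-distances between its successive observations. Over probability vectors $f$ on paths, we solve
$$\operatorname*{maximize}_f\quad\sum_{t=1}^T\log p_t-\sum_{\mathcal P}f_{\mathcal P}D(\mathcal P),\qquad\text{where }p_t=\sum_{\mathcal P\ni t}f_{\mathcal P}.\tag{WPF}$$
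The terminal estimate $\widehat{\mathbb P}_T$ places the mass $f_{\mathcal P}$ on the last observation of $\mathcal P$. Our results hold for any rule for choosing among optimal solutions. The *risk* is
$$\mathcal R=\mathcal R(d,\delta)=\limsup_{T\to\infty}\ \sup_{\mathbb P_1,\dots,\mathbb P_T}\mathbb E\,W(\widehat{\mathbb P}_T,\mathbb P_T),$$
where the supremum is over sequences with drift at most $\delta$. The lower bounds use only finitely supported distributions, so they need no measurability of $d$.

Take any finite pseudometric space containing the observations, with points at distance zero identified. As in [1, Section 3], an optimal flow gives a maximizer of
$$\sum_{t=1}^T\log Q_t(\xi_t)-\sum_{t=1}^{T-1}W_d(Q_t,Q_{t+1})\tag{1}$$
over distributions on this space, with $Q_T=\widehat{\mathbb P}_T$. Here $W_d$ is the Wasserstein distance for $d$. To see this, keep the mass of each path at its latest observation, or at its first until it starts. Conversely, glue optimal couplings into a random trajectory and record the periods in which it meets the observations, using any one-element path if there are none. Neither step lowers the objective.

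**Remark 1 (Windowing).** The last $s$ observations can be coupled to an independent sample from $\mathbb P_T$ so that each differs with probability at most $s\delta$. By [5, Theorem 1], their empirical distribution therefore has expected error at most $s\delta+Cr_s$. Here $r_s$ is $s^{-1/2}$, $s^{-1/2}\log(1+s)$ or $s^{-1/m}$ for $m=1$, $m=2$ or $m\ge3$. Optimizing over $s$ gives the rates quoted above.

### Optimality Conditions

Fix an optimal flow and put $w_t=1/p_t\ge1$. The *reward* of a path is $\sum_{t\in\mathcal P}w_t-D(\mathcal P)$, and a path is *used* if $f_{\mathcal P}>0$. By [1, Lemma 2], which is the Karush–Kuhn–Tucker condition, all used paths attain the maximum reward $\mu$.

Let the *level* $u_t$ be the largest reward of a path ending at $t$. Then
$$u_t\ge u_s+w_t-d(\xi_s,\xi_t)\quad(s<t),\qquad u_t\le\mu .\tag{2}$$
An initial segment of a used path cannot be improved. Hence the first inequality is tight for successive elements of a used path, and the second is tight at its last element.

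## 3 Resolution and Lag

In this section we show that the metric can be neither too small nor too large. Let $\Xi'\subset\Xi$ be any subcube of side $1/8$. Let $N(r)$ be the supremum of the sizes of $r$-separated subsets of $\Xi'$.

**Lemma 1.** *We have $\mathcal R\ge c\,N(1)^{-1/m}$ and $\mathcal R\ge c\max\{1,\Lambda\}^{-1-1/m}$.*

*Proof.* If used paths end at $s$ and at $t>s$, then (2) gives $d(\xi_s,\xi_t)\ge w_t\ge1$. So for data in $\Xi'$ the estimate has at most $N(1)$ atoms. Taking $t=T$ shows that $p_T=1$ or $p_T\ge1/\Lambda$, so some atom has mass at least $\min\{1,1/\Lambda\}$.

Let $U$ be uniform on $\Xi'$. Any $N$ balls of radius $(2N)^{-1/m}/16$ have total $U$-mass at most $1/2$. Thus a distribution with $N$ atoms is at distance at least $cN^{-1/m}$ from $U$. Similarly, one with an atom of mass $p$ is at distance at least $cp^{1+1/m}$. Now take all $\mathbb P_t$ equal to a sufficiently close finitely supported approximation of $U$. ∎

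We will twice use a simple observation: given two points of $\Xi$, one of $0,\frac12,1$ differs by at least $1/4$ from both of their first coordinates.

**Lemma 2.** *If $0<h\le1/4$ and $\Lambda>2\max\{16,\,1/h,\,64h^2/\delta\}$, then $\mathcal R\ge h/8$.*

*Proof.* By the observation and the triangle inequality, there are points $x,y$ with $|x-y|\ge1/4$ and $\Delta:=d(x,y)\ge\max\{16,1/h,64h^2/\delta\}$. Let $\xi_t=x$ with probability
$$q_t=\tfrac14+\bigl(2h-\delta(T-t)\bigr)_+,$$
and let $\xi_t=y$ otherwise. Put $\chi_t=\mathbb I\{\xi_t=x\}$ and $z=\frac14+h$. Let $\theta_t=Q_t(x)$ in the solution of (1).

Suppose $\theta_T>z$, and let $I$ be the longest final interval on which $\theta_t>z$. Lowering $\theta$ slightly on $I$ cannot improve (1). Therefore
$$\sum_{t\in I}\frac{\chi_t-z}{z(1-z)}\ \ge\ \sum_{t\in I}\Bigl(\frac{\chi_t}{\theta_t}-\frac{1-\chi_t}{1-\theta_t}\Bigr)\ \ge\ \Delta\,\mathbb I\{I\ne[T]\}.$$
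The sum of $q_t-z$ over the last $n$ periods is at most $2h+2h^2/\delta-hn\le\Delta/16-hn$. Let $S_n$ be the corresponding sum of $\chi_t-q_t$. Since $z(1-z)\ge3/16$, either $S_T\ge hT-\Delta/16$, or $S_n\ge\Delta/8+hn$ for some $n$.

The first event has vanishing probability as $T\to\infty$. By Hoeffding's lemma, $\exp(8h(S_n-hn))$ is a supermartingale, so the second has probability at most $e^{-h\Delta}\le1/e$. Thus for large $T$ we have $\theta_T\le q_T-h$ with probability at least $1/2$. The error is then at least $h/4$. ∎

## 4 Analysis of Bias

All the distributions in this section are stationary. Each puts mass $1-\eta$ on a point $a$, and mass $\eta$ on finitely many points $x$ with $|x-a|\ge1/8$. Write $\widehat M$ for the terminal mass away from $a$. The test function $\min\{|x-a|,1/8\}$ gives
$$\mathbb E\,W(\widehat{\mathbb P}_T,\mathbb P_T)\ge(\eta-\mathbb E\widehat M)/8.\tag{3}$$
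We describe two configurations in which $\mathbb E\widehat M$ falls short of $\eta$ by a constant factor. We then show that a metric with many separated points must contain one of them.

### 4.1 Isolated Pairs

Mass can serve two nearby points by moving between them, so a pair needs less mass than its true probability. To detect this in the final period, we use the fact that the last few observations must, on average, add their full share to the optimal value.

**Lemma 3.** *There is an absolute constant $H\ge2$ with the following property. Let $1\le J\le\ell$, and let $B_1,\dots,B_J$ be two-point sets with $d$-diameters $d_j\in[\ell,2\ell]$. Suppose that $\{a\},B_1,\dots,B_J$ are at mutual $d$-distance at least $H\ell$, and that $|x-a|\ge1/8$ for all $x\in\bigcup_jB_j$. Then $\mathcal R\ge cJ/\ell$.*

*Proof.* Give $B_j$ probability $q_j=1/(4d_j)$, split equally between its points. Then $J/(8\ell)\le\eta\le1/4$. Choose $\pi\in(0,1)$ so that the masses
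$$M_0=\frac{1-\eta}{\pi},\qquad M_j=\frac{q_j}{\pi+1/8}\quad(j\in[J])$$
sum to one. Then $1-\pi=\frac18\sum_{j\ge1}M_j$. Also $\pi+1/8>1$, so $\sum_{j\ge1}M_j\le\eta$ and $\pi\ge31/32$.

Let $V_T$ be the optimal value of (WPF). Send $M_0$ through all the observations at $a$, and $M_j$ through all those in $B_j$. The latter path has expected length at most $Tq_jd_j/2=T/8$. Hence $\mathbb EV_T\ge Tv$, where
$$v=(1-\eta)\log M_0+\sum_jq_j\log M_j+\pi-1 .$$
Put $b=\lfloor H\ell\rfloor$. By telescoping, $\mathbb E(V_T-V_{T-b})\ge bv-o(1)$ along an unbounded sequence of horizons.

Let $I$ consist of the last $b$ periods. Truncating the optimal paths at $T-b$ shows that
$$V_T-V_{T-b}\le Y:=\sum_{t\in I}\log p_t-\sum_{\mathcal P}f_{\mathcal P}D(\mathcal P\cap I).$$

We bound $Y$ by duality. Let $n_0$ and $n_j$ count the observations in $I$ at $a$ and in $B_j$. Let $s_j$ count the changes of point among those in $B_j$, and put $\pi'=\pi-1/32\ge15/16$. For $t\in I$, define $\omega_t=\pi b/n_0$ if $\xi_t=a$. If $\xi_t\in B_j$, define
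$$\omega_t=\begin{cases}(\pi'b+d_js_j)/n_j&\text{if this is at least }2d_j,\\ \pi'b/n_j&\text{otherwise.}\end{cases}$$
With these weights in place of $w_t$, any path in $I$ confined to $B_j$ has reward at most $\pi'b$. This is clear in the second case. In the first, inserting an observation adds at most $2d_j$ to the length, so the path through all $n_j$ observations is best. A path confined to $a$ has reward at most $\pi b$.

Moving between two of the sets costs at least $H\ell\ge b$, which cancels the reward earned in the set being left. So the part of any path in $I$ earns at most $\pi'b$ if the path ends away from $a$, and at most $\pi b$ otherwise. Using $\log p\le\omega p-1-\log\omega$, we obtain
$$Y\le b(\pi-1)-\frac{b\widehat M}{32}-\sum_{t\in I}\log\omega_t .$$
Along our sequence of horizons it follows that
$$\frac{\mathbb E\widehat M}{32}\le-\frac1b\,\mathbb E\sum_{t\in I}\log\omega_t-(1-\eta)\log M_0-\sum_jq_j\log M_j+o(1).\tag{4}$$

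If $n$ is binomial with parameters $(b,q)$, then $\log x\le x-1$ gives $\mathbb E[n\log(n/b)]\le bq\log q+1-q$. So the observations at $a$ contribute at most $(1-\eta)\log M_0+\eta/b$ to the first term of (4).

For $B_j$ we have $bq_j\ge(H-1)/8$. As $H\to\infty$, uniformly in the other parameters, $n_j/(bq_j)\to1$ in $L^2$ and $d_js_j/b\to1/8$ in probability. Since $\pi'/q_j>3d_j$, the first case in the definition of $\omega_t$ applies with probability tending to one. Thus $n_j\omega_t/b$, which is never below $15/16$, converges in probability to $\pi'+1/8$. The contribution of $B_j$ is therefore at most
$$q_j\Bigl(\log\frac{q_j}{\pi'+1/8}+o_H(1)\Bigr).$$
Finally,
$$\log\frac{\pi+1/8}{\pi'+1/8}\le\frac{1/32}{17/16},$$
so (4) gives $\mathbb E\widehat M\le(16/17+o_H(1))\eta+o(1)$. Fix $H$ so that the factor is at most $0.95$, and apply (3). ∎

### 4.2 Crowds

The second configuration is a separated set in which every sizeable subset contains a pair at nearly the minimum distance. Paths gain almost nothing by moving within such a set.

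**Lemma 4.** *There is an absolute constant $\gamma>0$ with the following property. Suppose $\Lambda<\infty$, and let $S$ be a nonempty $\ell$-separated set with $|S|\le\ell$. Suppose that every $(1+\gamma)\ell$-separated subset of $S$ has at most $\gamma^4|S|$ points. If $|x-a|\ge1/8$ and $d(x,a)\ge\Lambda/4$ for all $x\in S$, then $\mathcal R\ge c|S|/\ell$.*

*Proof.* We take $\gamma$ sufficiently small throughout. The hypotheses give $\gamma^{-4}\le|S|\le\ell\le\Lambda$. After deleting at most one point, we may also assume $d(x,a)\ge\ell/2$ on $S$. The bound on separated subsets becomes $2\gamma^4|S|$.

Give each point of $S$ probability $\gamma^2/\ell$, so that $\eta=\gamma^2|S|/\ell\le\gamma^2$. The *window* is the last $n=\lceil4\Lambda\rceil$ periods, and a *visit* is a period $t$ in the window with $\xi_t\in S$.

We first locate the levels in the window. Since $p_rw_r=1$ for every $r$, some used path collects total weight at most $n$ after a given period $t$ in the window. Either $\mu\le n$, or this path has an element $s\le t$ with $u_s\ge\mu-n$. In both cases (2) gives $\mu-n-\Lambda\le u_t\le\mu$. This range is covered by at most $2n/(\gamma\ell)$ intervals of length $\gamma\ell$.

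Call a visit *exceptional* if $w_t\ge(1+2\gamma)\ell$, or if the same point was observed in the preceding $\ell/\gamma$ periods. By (2), visits of the first kind with levels in the same interval are at mutual distance at least $(1+\gamma)\ell$. So there are at most $4\gamma^3|S|n/\ell=4\gamma\eta n$ of them. The expected number of the second kind is at most $\gamma\eta n$. Define
$$Z(\mathcal P)=\sum_{\text{exceptional }t\in\mathcal P}w_t+2\gamma\sum_{\text{visits }t\in\mathcal P}w_t .$$
Then $\mathbb E\sum_{\mathcal P}f_{\mathcal P}Z(\mathcal P)\le7\gamma\eta n$. Call a used path *ordinary* if $Z(\mathcal P)\le\sqrt\gamma\,n$. The other paths carry expected flow at most $7\sqrt\gamma\,\eta$.

Put $g=(\sqrt\gamma+2\gamma)n$. Every visit on an ordinary path has $w_t\le\ell+g$. Moreover, along a run of successive visits on such a path, the level rises by at most $g$. To see this, consider a step $s\to t$ of the run.

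- If $t$ is exceptional, the rise is at most $w_t$.
- If $t$ is not exceptional and $\xi_s\ne\xi_t$, the rise is at most $w_t-\ell\le2\gamma w_t$.
- Otherwise $t-s>\ell/\gamma$. There are at most $\gamma n/\ell$ such steps, each with rise at most $2\ell$.

Let $A(s)$ count the observations at $a$ that lie in the window and come after $s$. By Chebyshev's inequality, with probability at least $1-\gamma\eta$ the window contains at least $0.9n$ observations at $a$. We work on this event.

Consider an ordinary path ending in $S$. It cannot consist only of visits, since that would give $0.9n\le\mu\le\ell+2g$. Let $s$ be its last element that is not a visit. Diverting the path to $a$ after $s$ shows that
$$u_s-d(\xi_s,a)+A(s)\le\mu.$$
If the path ended at $s$, then $s$ would precede the window and $0.9n\le\Lambda$, which is false. So $s$ has a successor $t$, and $\mu\le u_t+g$. It follows that
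$$A(s)\le d(\xi_s,a)-d(\xi_s,\xi_t)+w_t+g .$$
The right side is at most $\Lambda+\ell+2g<0.9n$. Hence $s$ lies in the window and $\xi_s=a$. We conclude that the path contains a visit $t$ with
$$d(a,\xi_t)+A(t)-g\le w_t\le\ell+g.\tag{5}$$

Now $g\le15\sqrt\gamma\,\Lambda$, and (5) implies $\Lambda/4\le\ell+2g$. Thus $g\le\ell/100$, and (5) gives
$$0.49\ell+A(t)\le w_t\le1.01\ell.$$
The total flow through $t$ is $1/w_t$. For each $k$, the expected number of visits with $A(t)=k$ is at most $\eta/(1-\eta)$. Therefore
$$\mathbb E\widehat M\le\frac{\eta}{1-\eta}\sum_{0\le k\le0.52\ell}\frac1{0.49\ell+k}+(7\sqrt\gamma+\gamma)\eta\le0.8\eta,$$
since $\log(1.01/0.49)<0.73$ and $\ell\ge\gamma^{-4}$. The result follows from (3). ∎

### 4.3 Can Any Metric Avoid Both?

Suppose $\Lambda<\infty$, and choose two *anchors* at $d$-distance at least $\Lambda/2$. By the observation before Lemma 2, we may choose $\Xi'$ at norm-distance at least $1/8$ from both. Every point of $\Xi'$ is at $d$-distance at least $\Lambda/4$ from one of the anchors.

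The next argument thins a set one scale at a time, in the spirit of the metric Ramsey theorem of [3].

**Proposition 1.** *There are constants $c_0>0$ and $J_0\ge4$, with $J_0$ an integer, for which the following holds. Let $1\le J\le\ell$. Suppose that $\Xi'$ contains an $\ell$-separated set of $2J$ points $x_1,y_1,\dots,x_J,y_J$ with $d(x_j,y_j)<2\ell$. If $J\ge J_0$ or $\Lambda\ge J_0\ell$, then $\mathcal R\ge c_0J/\ell$.*

*Proof.* Let $k_*$ be the least integer with $(1+\gamma)^{k_*}\ge2H+4$, and take $J_0\ge\max\{4H+8,\,4\gamma^{-4k_*}\}$.

If $J<J_0$, then some anchor is at distance at least $\Lambda/4-2\ell\ge H\ell$ from both $x_1$ and $y_1$. Lemma 3 applied to this single pair gives the result.

If $J\ge J_0$, let $X_0$ be a set of at least $J/2$ of the $x_j$ that are all at distance at least $\Lambda/4$ from the same anchor $a$. Let $X_{k+1}$ be a largest $(1+\gamma)^{k+1}\ell$-separated subset of $X_k$.

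Suppose that $|X_{k+1}|\le\gamma^4|X_k|$ for some $k<k_*$. For the first such $k$ we have $|X_k|\ge\gamma^{4k_*}J/2$. Lemma 4 then applies to $X_k$ at scale $(1+\gamma)^k\ell$.

Otherwise $|X_{k_*}|\ge\gamma^{4k_*}J/2\ge2$. The pairs indexed by $X_{k_*}$ are at mutual distance at least $2H\ell$, so at most one is closer than $H\ell$ to $a$. Discard it and apply Lemma 3. ∎

**Theorem 1.** *For every $\delta\in(0,1]$ and every pseudometric $d$ on $[0,1]^m$,*
$$\mathcal R(d,\delta)\ge c\,\delta^{1/(m+3)}.$$
*If $d$ is lower semicontinuous, then $\mathcal R(d,\delta)\ge c$.*

*Proof.* Suppose $\mathcal R<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is small and depends only on $m$. Lemma 2 with $h=1/4$ shows that $\Lambda<\infty$, so we may choose $\Xi'$ as above. Lemma 1 gives $\Lambda\ge J_0^2$ and $N(1)\ge c\varepsilon^{-m}$.

Let $\ell\ge1$ be a power of two. From any finite $\ell$-separated subset of $\Xi'$, remove pairs at distance less than $2\ell$ until the rest is $2\ell$-separated. Proposition 1 limits the number of pairs removed. If $\ell<J_0$ there are none, because a single pair would give $\mathcal R\ge c_0/J_0$. If $\ell\ge J_0$ there are fewer than $\lceil\max\{J_0,\varepsilon\ell/c_0\}\rceil$, a number that is at most $\ell$. In either case
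$$N(\ell)\le N(2\ell)+C(1+\varepsilon\ell).$$
Since $N(\ell)=1$ for $\ell>\Lambda$, summing over the scales gives
$$c\,\varepsilon^{-m}\le N(1)\le C(\varepsilon\Lambda+\log\Lambda).\tag{6}$$
For small $\varepsilon_0$ this forces $\Lambda\ge c\,\varepsilon^{-(m+1)}$.

On the other hand, Lemma 2 with $h=8\varepsilon$ gives $\Lambda\le C\max\{1/\varepsilon,\varepsilon^2/\delta\}$. Comparing the two bounds yields $\delta\le C\varepsilon^{m+3}$, which proves the first statement.

For the second, the cases $\ell=1,2$ show that no distance in $\Xi'$ lies in $[1,4)$. Hence $d(x,y)\le1$ is an equivalence relation on $\Xi'$. It has $N(1)$ classes, and (6) shows that this number is finite and greater than one. If $d$ is lower semicontinuous, the classes are closed, contradicting the connectedness of $\Xi'$. Thus $\mathcal R\ge\varepsilon_0$. ∎

## 5 A Histogram Metric

In this section we show that the exponent in Theorem 1 is attained for $m\ge2$. Put
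$$\alpha=\max\{m+1,\ m/2+2\},\qquad\varepsilon=\delta^{1/(\alpha+2)},\qquad\lambda=\varepsilon^{-\alpha}.$$
Divide $\Xi$ into $K=\lceil1/\varepsilon\rceil^m$ equal cubical cells, and define
$$d_\delta(x,y)=\lambda\,\mathbb I\{x\text{ and }y\text{ lie in different cells}\}.$$
This is equivalent to rounding the data to a grid and running WPF there with the discrete metric.

**Theorem 2.** *We have $\mathcal R(d_\delta,\delta)\le C(1+\log(1/\delta))^C\,\delta^{1/(\alpha+2)}$. The exponent is $1/(m+3)$ for $m\ge2$ and $2/9$ for $m=1$.*

We may assume that $\varepsilon$ is small. Write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le C\log^C(1/\varepsilon)\,Y$. The *window* now consists of the last $n=\lceil\lambda/\varepsilon\rceil$ periods. Our choices give
$$K/\lambda\lesssim\varepsilon,\qquad n\delta\lesssim\varepsilon,\qquad\sqrt K/\lambda\lesssim\varepsilon^2.$$

Let $\chi_t(i)$ indicate that $\xi_t$ lies in cell $i$, and let $q_t(i)$ be its mean. We drop $i$ when considering a single cell. Put $\kappa=\lambda/2$. For a nonnegative sequence $y$ on an interval $I$, let $\|\nabla y\|$ be the sum of its absolute increments, and define
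$$L_i(y;I)=\sum_{t\in I}\bigl(\chi_t(i)\log y_t-y_t\bigr)-\kappa\|\nabla y\|,$$
with $0\log0=0$. Up to a constant, (1) is the sum of these functions over the cells. The cells interact only through the constraint that the total mass is one. We will solve each cell separately and show that this constraint is almost satisfied.

Let $\beta=C_1\log(1/\varepsilon)/\lambda$ for a large constant $C_1$. Let $\Delta_i$ be the variation of $q(i)$ over the window, and put $\Gamma_i=\beta+\Delta_i$. Then $\sum_i\Gamma_i\lesssim\varepsilon$.

For each cell, split the window greedily into at most $\Gamma_i/\beta$ *epochs*, on each of which $q$ has variation at most $\beta$. Let $\bar q_t$ be the value of $q$ at the start of the epoch containing $t$. Define the *band*
$$[y_t^-,y_t^+]=[(\bar q_t-2\beta)_+,\ \bar q_t+2\beta].$$

Our first result shows that leaving the band is costly.

**Lemma 5.** *With probability at least $1-\varepsilon$, the following holds for all cells, all $\rho\in[0,1]$, all intervals $I=[s,T]$ in the window and all $y\ge0$. Let $\bar y_t$ be the projection of $y_t$ onto $[y^-_t/(1+\rho),(1+\rho)y^+_t]$, and put $\sigma=y-\bar y$. Then*
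$$L_i(y;I)\le L_i(\bar y;I)-\tfrac34\kappa|\sigma_T|+\kappa|\sigma_s|-\tfrac\rho2\sum_{t\in I}|\sigma_t|+4\kappa\Delta_i .$$

*Proof.* We have $y_t^+\ge q_t+\beta$, and $y_t^-\le q_t-\beta$ whenever $y_t^->0$. The inequalities $e^x-1\le x/(1-x)$ for $0\le x<1$ and $1-e^{-x}\ge x/(1+x)$ for $x\ge0$ then give
$$\mathbb E\,e^{\beta(\chi_t/y_t^+-1)}\le1,\qquad\mathbb E\,e^{\beta(1-\chi_t/y_t^-)}\le1,$$
the second when $y_t^->0$. So, except with probability $2Kn^2e^{-\beta\kappa/8}\le\varepsilon$, all sums of $\chi_t/y_t^+-1$ over intervals in the window are at most $\kappa/8$. The same holds for sums of $1-\chi_t/y_t^-$ over intervals on which $y^->0$.

By concavity, the terms $\chi_t\log y_t-y_t$ exceed those for $\bar y$ by at most $\sum_t(\chi_t/\bar y_t-1)\sigma_t$ in total. Write this sum as an integral over $v>0$ of contributions from the maximal intervals of $\{\sigma>v\}$ and $\{\sigma<-v\}$. Such an interval $I'$ contributes at most $\kappa/4-\rho|I'|/2$. The number of these intervals integrates to at most $|\sigma_s|+\|\nabla\sigma\|$. The excess is therefore at most
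$$\tfrac\kappa4\bigl(|\sigma_s|+\|\nabla\sigma\|\bigr)-\tfrac\rho2\sum_t|\sigma_t|.$$

Projection onto a fixed interval splits each increment of $y$ into increments of $\bar y$ and $\sigma$ with the same sign. The endpoints here move by at most $2|\bar q_{t+1}-\bar q_t|$ per step. Hence $\|\nabla y\|\ge\|\nabla\bar y\|+\|\nabla\sigma\|-4\Delta_i$. Since $\|\nabla\sigma\|\ge|\sigma_T|-|\sigma_s|$, the result follows. ∎

We now construct a reference solution $y(i)$ for each cell. On each epoch, maximize $L_i$ over sequences in the band, adding a penalty edge from the last period to the first so that the problem is cyclic. The objective is supermodular in $y$, with increasing differences in $(\chi,y)$. So there is a largest maximizer, and it is nondecreasing in $\chi$ [9]. We take this maximizer, and put $M_t=\sum_iy_t(i)$.

**Lemma 6.** *The reference solution has the following properties.*

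(a) *For every interval $I=[s,T]$ in the window and every $\bar y$ in the band, $L_i(\bar y;I)\le L_i(y(i);I)+C\lambda\Gamma_i$. Also $\sum_i\|\nabla y(i)\|\lesssim1$.*

(b) *For a deterministic $\zeta\lesssim\varepsilon^2$, we have $\max_t|M_t-\mathbb EM_t|\le\zeta$ with probability at least $1-\varepsilon$.*

(c) *$\|\nabla\,\mathbb EM\|\lesssim\varepsilon$.*

*Proof.* (a) On each epoch $E$, compare $y$ with the sequence obtained by substituting $\bar y$ on $E\cap I$. At most two cyclic edges change without being counted in $L_i(\cdot\,;E\cap I)$, and each costs at most $4\kappa\beta$. The jumps of $y$ between epochs total at most $C\Gamma_i$. This gives the first statement.

Comparing $y$ with the constant $y^+$ gives $\kappa\|\nabla y\|\le4\beta|E|$ on each epoch. The second statement follows because $K\beta n/\lambda\lesssim1$.

(b) The indicators of independent one-trial multinomials are negatively associated, as are nondecreasing functions of disjoint groups of them [6]. Hoeffding's inequality holds for negatively associated variables [4]. Each $y_t(i)$ has range at most $4\beta$, so
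$$\Pr(|M_t-\mathbb EM_t|>\zeta)\le2\exp\bigl(-\zeta^2/(8K\beta^2)\bigr).$$
Take a union bound over $t$ and use $\sqrt K\beta\lesssim\varepsilon^2$.

(c) Fix a cell and an epoch. Let $y$ and $y'\ge y$ be the solutions for indicator vectors $\chi$ and $\chi'$ that differ only in that $\chi_s=0$ and $\chi'_s=1$. We claim that
$$\mathbb E\sum_t(y_t'-y_t)\lesssim1\tag{7}$$
whenever the other indicators are independent with means within $\beta$ of $\bar q$.

Raise $y$ and lower $y'$ by the same small amount on $\{t:y'_t>y_t\}$. This is feasible and does not increase the sum of their cyclic variations. Optimality therefore gives
$$\sum_{t:\chi_t=1}\Bigl(\frac1{y_t}-\frac1{y'_t}\Bigr)\le\frac1{y_s'}.$$
Also $y_s'\ge1/(\lambda+1)$, since otherwise raising this one coordinate would improve the objective. As $y^+\le y_s'+4\beta$, we obtain
$$\sum_{t:\chi_t=1}(y'_t-y_t)\le\frac{(y^+)^2}{y'_s}\lesssim y^+ .$$

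Now consider a maximal cyclic run of $k$ zeros between two ones. On this run the solution is constant, and lowering it by $v$ below both neighbours gains $kv$ and costs $\lambda v$. So it equals the smaller neighbour if $k\le\lambda$, and equals $y^-$ otherwise.

The run of $\chi$ containing $s$ thus contributes at most $4\beta(2\lambda+1)\lesssim1$ to the sum in (7). All other periods together contribute $\tilde O\bigl(y^+(1+\min\{G,\lambda\})\bigr)$, where $G$ is the longest run of zeros in $\chi'$. If $y^+\le6\beta$, this is $\tilde O(1)$. Otherwise all the means are at least $y^+/2$, so $\mathbb EG\lesssim1/y^+$. This proves (7).

Regard $(\mathbb Ey_t)_t$ as a function of the vector of means. It is affine in each mean, and by (7) each partial derivative has $\ell^1$-norm $\tilde O(1)$. Rotating the means by one period rotates this vector, and changes the means by at most $2\beta$ in $\ell^1$. Hence $\|\nabla\,\mathbb Ey\|\lesssim\beta$ on the epoch. Adding the jumps between epochs and summing over epochs and cells gives (c). ∎

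*Proof of Theorem 2.* We work on the events of Lemmas 5 and 6(b). Add to the cells an unobserved point at distance $\kappa$ from each. The WPF sequence $(Q_t)$ remains optimal for (1) on this larger space. There $W_d$ is $\kappa$ times the $\ell^1$-distance over the cells, which we denote by $\|\cdot\|_1$.

Put $\bar M_t=\mathbb EM_t+\zeta$, so that $M_t\le\bar M_t\le M_t+2\zeta$ and $|\bar M_t-1|\lesssim\varepsilon$. Define $\tilde Q_t(i)=y_t(i)/\bar M_t$, and place the remaining mass on the added point. By Lemma 6(a) and (c), on any final interval of the window,
$$\sum_i\|\nabla\tilde Q(i)\|\le\sum_i\|\nabla y(i)\|+\tilde O(\varepsilon).$$
Also $\log\bar M_t\le M_t-1+2\zeta$, and $n\zeta\lesssim\lambda\varepsilon$. Replacing $Q$ by $\tilde Q$ on $I=[s,T]$ cannot improve (1), so
$$\sum_iL_i(Q(i);I)\ge\sum_iL_i(y(i);I)-\kappa\|Q_s-\tilde Q_s\|_1-\tilde O(\lambda\varepsilon).\tag{8}$$

Take $\rho=C_2\varepsilon\log(1/\varepsilon)$ with $C_2$ large. Let $z_t=\sum_i|\sigma_t(i)|\le2$, where $\sigma(i)$ is defined from $Q(i)$ as in Lemma 5. Both $\|Q_t-q_t\|_1$ and $\|Q_t-\tilde Q_t\|_1$ are at most $z_t+\tilde O(\varepsilon)$.

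We bound the left side of (8) from above in three steps. Apply Lemma 5 to $Q(i)$. Apply it again to the resulting projection, this time with parameter zero; the new boundary terms total at most $\kappa\rho\sum_iy_s^+(i)\lesssim\lambda\varepsilon$. Then apply Lemma 6(a). Comparing with (8), we find a deterministic $\Theta\lesssim\varepsilon$ such that, for every $s$ in the window,
$$\tfrac34\kappa z_T+\tfrac\rho2\sum_{t\ge s}z_t\le2\kappa z_s+\kappa\Theta .$$

If $z_s\le\Theta$ for some $s$, then $z_T\le4\Theta$. Otherwise the tail sums $Z_s=\sum_{t\ge s}z_t$ satisfy $Z_s\le(3\lambda/\rho)(Z_s-Z_{s+1})$ throughout the window. In that case
$$z_T\le2n\exp\bigl(-\rho(n-1)/(3\lambda)\bigr)\le\varepsilon.$$
Thus $\|Q_T-q_T\|_1\lesssim\varepsilon$ with probability at least $1-2\varepsilon$. The cells have diameter at most $\varepsilon$, and $W\le1$ always, so $\mathbb E\,W(\widehat{\mathbb P}_T,\mathbb P_T)\lesssim\varepsilon$. ∎

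## 6 Discussion

For $m\ge2$, Theorems 1 and 2 identify the best tracking exponent available to WPF as $1/(m+3)$. A histogram with cells of side $\varepsilon$, estimated at the total-variation rate of [8], has error of order $\varepsilon+(\varepsilon^{-m}\delta)^{1/3}$. Optimizing over $\varepsilon$ gives the same exponent. So in the worst case no fixed metric lets WPF gain a polynomial factor from the geometry between cells, whereas a rolling window does gain one.

The second part of Theorem 1 covers the $L_1$, $L_2$ and $L_\infty$ metrics tested in [1], and also the modification proposed there that adds a fixed charge to every movement. For these metrics no penalty fixed in advance gives a uniformly small error. Rounding the data first removes this obstruction.

These are worst-case results, and they do not conflict with the gains reported in [1] on particular data sets. They do not cover the time-grouped method, or a metric or penalty selected from the data. Whether validation can beat the exponent $1/(m+3)$ is open.

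The case $m=1$ is also open. Our upper bound loses there only through the requirement $\sqrt K/\lambda\lesssim\varepsilon^2$, which controls fluctuations in the total mass of the separate cell solutions. We do not know whether the exponent $1/4$ can be attained.
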